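\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{\mathrm{op}}

\title{Likelihood ratio inference with win statistics in cluster-randomized trials: a Wilks inequality without nondegeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large-sample tests for win statistics in cluster-randomized trials (CRTs) rest on a first-order expansion, which presumes a fixed data law with positive first-order variance. We remove this presumption. The win ratio, win odds, net benefit and desirability of outcome ranking each solve an equation that is affine in the distribution of either arm, and we study the two-sample empirical likelihood ratio for that equation. Under a Lindeberg condition, we describe its limit laws and prove that each is stochastically no larger than $\chi^2_1$. Cluster sizes may be informative, the allocation may be arbitrarily unbalanced, and the data law may change with the number of clusters. The usual critical value is therefore uniformly valid at every degree of degeneracy. The limiting level is exact if and only if the second-order share of the variance vanishes, and in that case no local power is lost relative to the Wald test. The proof rests on a dimension-free inequality for the distance from a Gaussian vector to a quadric. Under the same conditions, Wald and jackknife empirical likelihood tests of nominal level $5\%$ can have limiting size above $7.5\%$.
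\end{abstract}

\noindent\textbf{Keywords:} cluster-randomized trial; degenerate U-statistic; empirical likelihood; uniform inference; win ratio; Wilks' theorem

\section{Introduction}

A cluster-randomized trial (CRT) assigns treatment to whole groups, such as clinics or villages. When several outcomes are ranked by clinical priority, the arms can be compared by matching every treated participant with every control participant and recording who fared better \citep{buyse,pocock}. The resulting win statistics are ratios of two-sample U-statistics in which the independent units are clusters.

\citet{zhang} developed Wald inference for the clustered win ratio. \citet{fang} extended it to four win measures, proving central limit theorems and a Wilks theorem for the jackknife empirical likelihood (JEL) of \citet{jing}; see their Appendices A.2, A.3 and A.5. They assume fixed laws, non-informative cluster sizes with more than two moments, arms of comparable size, and a strictly positive first-order variance. \citet{lee} and \citet{chen} treat informative sizes, again by first-order methods. Positive first-order variance is also the condition under which the two-sample empirical likelihood ratio is classically known to have a $\chi^2_1$ limit \citep[Section~11.4]{owen}.

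That condition is a real restriction. Because dependence within clusters is arbitrary, it can fail even for a single ordinal outcome. When it nearly fails, the estimator contains products of normal variables. This phenomenon is familiar from two-way arrays, where the limit law cannot be estimated uniformly \citep{menzel}. Uniformly valid procedures for such arrays use specially constructed statistics or reference distributions \citep{menzel,hounyolin,hounyo}. The modified standard error of \citet{ddg} is uniformly valid over a restricted class, and \citet{leminh} obtains uniform Gaussian inference under a condition that excludes non-Gaussian limits. The work closest to ours is that of \citet{bei}. For a two-dimensional parameter, they give conditions under which a minimum-distance test is valid with the $\chi^2_1$ critical value, and these cover a product of two coefficients. In higher dimensions they use a bootstrap. An earlier bound in terms of curvature is due to \citet{am}.

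These results leave open whether the ordinary likelihood ratio test, with its ordinary critical value, remains valid for a nonparametric two-sample problem in which the degenerate part has unknown and possibly infinite rank. We prove that it does, and we determine exactly when its level is attained. Table~\ref{tab} places this result among the earlier ones.

\begin{table}[ht]
\centering\small
\caption{Large-sample guarantees near first-order degeneracy.}\label{tab}
\begin{tabular}{llll}
\toprule
Source & Setting & Product terms allowed & Calibration\\
\midrule
\citet{fang} & CRT, fixed law & No & Normal, $\chi^2_1$\\
\citet{leminh} & Arrays, changing law & If the limit is normal & Normal\\
\citet{menzel} & Arrays, changing law & Yes & Modified bootstrap\\
\citet{bei} & Finite dimension & Yes & $\chi^2_1$ in the plane; bootstrap\\
This paper & CRT, changing law & Yes, of any rank & $\chi^2_1$\\
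\bottomrule
\end{tabular}
\end{table}

Section~\ref{s:form} writes the win measures as roots of one estimating equation. Section~\ref{s:test} defines the test and states the results. Section~\ref{s:ex} gives a trial in which the Wald and JEL tests fail, and Section~\ref{s:disc} discusses limitations. The main proofs are in Appendices~\ref{a:gauss}--\ref{a:main}.

\section{Formulation of win measures in cluster-randomized trials}\label{s:form}

Let $U_1,\dots,U_m$ be the records of the treated clusters and $V_1,\dots,V_n$ those of the control clusters, and put $M=m+n$. A record consists of the cluster size and all outcomes in the cluster. For a generic pair $(U,V)$ with sizes $N,N'\ge1$, let $H^{\rm win}$ and $H^{\rm loss}$ count the participant pairs that the treated member wins and loses under a prespecified rule. Define
\[
\pi_{\rm win}=\frac{\E H^{\rm win}}{\E N\,\E N'},\qquad
\pi_{\rm loss}=\frac{\E H^{\rm loss}}{\E N\,\E N'}.
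\]
These are the probabilities of \citet{fang} when size is non-informative, and the individual-pair probabilities of \citet{lee} in general. The net benefit is $W_D=\pi_{\rm win}-\pi_{\rm loss}$ and the win ratio is $W_R=\pi_{\rm win}/\pi_{\rm loss}$. The hypotheses $W_D=\tau_0$ and $W_R=\tau_0$ take the form $\E h(U,V)=0$ with, respectively,
\begin{equation}\label{kernels}
h=H^{\rm win}-H^{\rm loss}-\tau_0NN',\qquad h=H^{\rm win}-\tau_0H^{\rm loss}.
\end{equation}
The win odds $(1+W_D)/(1-W_D)$ and the desirability of outcome ranking $(1+W_D)/2$ are increasing functions of $W_D$. Cluster-pair measures are obtained by dividing $h$ by $NN'$. It therefore suffices to test $\theta=\E h(U,V)=0$ for a general square-integrable kernel $h$.

Write $h_{ik}=h(U_i,V_k)$, and let $\bar h$, $\bar h_{i\cdot}$ and $\bar h_{\cdot k}$ be the overall, row and column means. Put $\sigma^2=\operatorname{Var}(\bar h)$. We normalize the Hoeffding decomposition as
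\begin{equation}\label{hoeff}
h(u,v)=\theta+\sigma\{\sqrt m\,f(u)+\sqrt n\,g(v)+\sqrt{mn}\,d(u,v)\},
\end{equation}
where $f$ and $g$ have mean zero and $d$ has mean zero in each argument. With $\|\cdot\|$ the $L^2$ norm, $\|f\|^2+\|g\|^2+\|d\|^2=1$. The \emph{second-order share} of the variance is $\delta_M=\|d\|^2\in[0,1]$. We use three conditions.
\begin{enumerate}
\item[(C1)] The records are independent, and identically distributed within each arm. Their laws and the kernel may depend on $M$.
\item[(C2)] $m\wedge n\to\infty$.
\item[(C3)] $0<\sigma<\infty$ and, for every $\epsilon>0$,
\[
\E[f^2;|f|>\epsilon\sqrt m]+\E[g^2;|g|>\epsilon\sqrt n]+\E[d^2;|d|>\epsilon\sqrt{m\wedge n}]\to0.
\]
\end{enumerate}
If $d=0$, (C3) is Lindeberg's condition. Given (C2), it holds for every fixed law with $0<\operatorname{Var}(h)<\infty$. It also holds whenever the $L^{2+\eta}$ norm of each Hoeffding component is at most a constant times its $L^2$ norm, for some fixed $\eta>0$. It places no restriction on $\delta_M$. In contrast, the conditions of \citet{fang} force $\delta_M=O(1/M)$.

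\section{Developing the likelihood ratio test}\label{s:test}

\subsection{Test statistic}

Call $w=(s,t)\in\R^m\times\R^n$ \emph{centered} if $\sum_is_i=\sum_kt_k=0$. Reweighting the clusters gives
\[
\bar h(w)=\frac1{mn}\sum_{i,k}(1+s_i)(1+t_k)h_{ik}.
\]
Let $\rho:\R\to[0,\infty]$ be convex and lower semicontinuous, with $\rho(0)=0$ and $\rho(y)/y^2\to1$ as $y\to0$. Define
\[
R=\inf\Big\{\sum_i\rho(s_i)+\sum_k\rho(t_k):\ w\text{ centered},\ \bar h(w)=0\Big\},
\]
with $\inf\emptyset=\infty$. The choice $\rho(y)=2\{y-\log(1+y)\}$, with $\rho=\infty$ for $y\le-1$, gives the two-sample empirical likelihood ratio of \citet{owen}. The choice $\rho(y)=y^2$ gives its Euclidean version.

For centered $w$ we have
\begin{equation}\label{quad}
\bar h(w)=\bar h+\gamma^\top w+\tfrac12w^\top Aw.
\end{equation}
Here $\gamma$ has entries $(\bar h_{i\cdot}-\bar h)/m$ and $(\bar h_{\cdot k}-\bar h)/n$. The symmetric matrix $A$ has zero diagonal blocks and off-diagonal block $(h_{ik}-\bar h_{i\cdot}-\bar h_{\cdot k}+\bar h)/(mn)$. The Wald statistic is $Z=\bar h/\|\gamma\|$. Both it and JEL use only the linear part of \eqref{quad}, whereas $R$ retains $A$.

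\subsection{Null distribution and power}

\begin{theorem}\label{t:main}
Assume \textup{(C1)--(C3)}.
\begin{enumerate}
\item[(a)] If $\theta=0$, then
\[
\limsup_{M\to\infty}\ \sup_{x>0}\ \{\Pp(R>x)-\Pp(\chi^2_1>x)\}\le0.
\]
\item[(b)] Let $\theta=0$ and fix any $x>0$. Then $\Pp(R>x)\to\Pp(\chi^2_1>x)$ if and only if $\delta_M\to0$. If $\liminf\delta_M>0$, then $\limsup\Pp(R>x)<\Pp(\chi^2_1>x)$.
\item[(c)] If $\delta_M\to0$ and $\theta/\sigma\to\Delta\in\R$, then $Z\xrightarrow{d}N(\Delta,1)$ and $R=Z^2+o_p(1)$.
\item[(d)] If $\theta\ne0$, then $\Pp(R\le x)\le C_x\sigma^2/\theta^2$ for all $m,n$, where $C_x$ depends only on $x$ and $\rho$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are the main results. Since the laws may change with $M$, (a) is uniform over every class on which (C3) holds uniformly. Part (c), which is classical for fixed laws, shows that this guarantee costs no local power when first-order theory applies. By (d), the test detects departures of order $\sigma$ in every regime, including the faster order $(mn)^{-1/2}$ at a degenerate law.

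Theorem~\ref{t:main} follows from a description of the possible limits of $R$. Let $X_j,Y_j$, $j\ge0$, be independent standard normal variables, and let $(a_j,b_j,\lambda_j)_{j\ge0}$ satisfy $\sum_j(a_j^2+b_j^2+\lambda_j^2)=1$. Put $a_*=(a_0^2+\lambda_0^2)^{1/2}$ and $b_*=(b_0^2+\lambda_0^2)^{1/2}$. For $s,t\in\ell^2$ define
\begin{align}
Q(s,t)={}&\Delta+a_*(X_0+s_0)+b_0Y_0+b_*t_0\notag\\
&+\sum_{j\ge1}\{a_j(X_j+s_j)+b_j(Y_j+t_j)+\lambda_j(X_j+s_j)(Y_j+t_j)\},\label{limit}\\
D^2={}&\inf\{\|s\|^2+\|t\|^2:Q(s,t)=0\}.\notag
\end{align}

\begin{theorem}\label{t:limit}
Assume \textup{(C1)--(C3)} and $\theta/\sigma\to\Delta\in\R$. Every subsequence has a further subsequence along which $R\xrightarrow{d}D^2$, for some coefficients with $\sum_{j\ge0}\lambda_j^2=\lim\delta_M$.
\end{theorem}

The $\lambda_j$, $j\ge1$, are the limiting singular values of $d$. The number $\lambda_0^2$ is the mass carried by singular values that vanish individually. The limit $Q(0,0)$ of the estimator is of the type found by \citet{menzel}, but $R$ depends on the whole function $Q$. The key step, Theorem~\ref{t:gauss}, shows that when $\Delta=0$ the variable $D^2$ is dominated by $\chi^2_1$, whatever the coefficients.

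For fixed laws, the results take the following form.

\begin{corollary}\label{c:fixed}
Assume \textup{(C1)} and \textup{(C2)}, with fixed laws, a fixed comparison rule and $\E N^2+\E N'^2<\infty$. For each of the four win measures, when finite, the set of values with $R\le\chi^2_{1,1-\alpha}$ has limiting coverage at least $1-\alpha$. Its coverage tends to $1-\alpha$ if and only if the corresponding kernel \eqref{kernels}, at the true value, has a nonzero first-order projection. For $W_D$, that condition also gives $(\widehat W_D-W_D)/\widehat v^{1/2}\xrightarrow{d}N(0,1)$, where $\widehat W_D$ is the all-pairs estimator and $\widehat v$ is the clustered U-statistic variance estimator of \citet{fang}.
\end{corollary}

\subsection{Computation}

The constraint $\bar h(w)=0$ is not convex, but the Euclidean statistic can be computed globally. Change the sign of $h$ so that $\bar h\ge0$, and suppose that \eqref{quad} is not constant. The centering constraints can be dropped from \eqref{quad}, so $R$ minimizes $\|w\|^2$ subject to $\bar h+\gamma^\top w+w^\top Aw/2\le0$. A quadratic program with one strictly feasible quadratic inequality has no duality gap \citep[Appendix~B.1]{boyd}. Hence
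\[
R=\sup_{0\le\nu<1/\|A\|_\op}\{2\nu\bar h-\nu^2\gamma^\top(I+\nu A)^{-1}\gamma\}.
\]
This requires one singular value decomposition and the maximization of a concave function of one variable. When $A=0$ it equals $Z^2$.

\section{An illustrative example}\label{s:ex}

The Wald test for a product of two means is conservative at the singular point \citep{drton}, but can over-reject near it \citep{bei}. We realize this behavior in a CRT, so that the change of statistic in Theorem~\ref{t:main} is needed.

The outcome takes values in $\{0,\dots,4\}$, and larger values win. Fix $z>0$, let $m=n$, and put $K=\lfloor4m/(3z^2)\rfloor$, with $m$ large enough that $K\ge3$. Every cluster has an independent type in $\{-1,1\}$ with mean $\sqrt{2/K}$.
\begin{itemize}
\item A treated cluster of type $\varepsilon$ contains one participant with outcome $0$. It also contains $2K$ copies of the pair $(1,4)$ if $\varepsilon=1$, or of $(2,3)$ if $\varepsilon=-1$.
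\item A control cluster of type $\varepsilon'$ contains $K$ copies of $(1,3,3,3)$ if $\varepsilon'=1$, or of $(2,2,2,4)$ if $\varepsilon'=-1$.
\end{itemize}
A direct count shows that one pair scores $\varepsilon\varepsilon'$ net wins against one quadruple. Thus $H^{\rm win}-H^{\rm loss}=2K^2\varepsilon\varepsilon'-4K$, and $W_D=0$. Each of these laws has constant cluster sizes within arms and positive first-order variance. The normalized Hoeffding components are uniformly bounded, so (C1)--(C3) hold.

\begin{proposition}
In this trial, apply the clustered U-statistic Wald test, the jackknife Wald test or the JEL test of \citet{fang} to $W_D=0$, at nominal level $2\Phi(-z)$. The limiting rejection probability is at least
\[
\Phi\{-(\sqrt3-1)z\}-\Phi\{-(\sqrt3+1)z\}.
\]
This exceeds $0.075$ at level $0.05$ and $0.029$ at level $0.01$. Its ratio to the nominal level is unbounded as $z\to\infty$.
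\end{proposition}

\begin{proof}
We have $\widehat W_D=C(\bar\varepsilon\bar\varepsilon'-2/K)$ for a constant $C=C_K>0$. With $\mu^2=3z^2/2$, the pair $\sqrt m(\bar\varepsilon,\bar\varepsilon')$ converges to independent $N(\mu,1)$ variables $(X,Y)$. Deleting treated cluster $i$ lowers the estimate by $C\bar\varepsilon'(\varepsilon_i-\bar\varepsilon)/(m-1)$, and symmetrically for controls. Both variance estimators equal $C^2(\bar\varepsilon^2+\bar\varepsilon'^2)\{1+o_p(1)\}/m$. Both Wald statistics therefore converge to
\[
Z_\infty=(XY-\mu^2)/\sqrt{X^2+Y^2}.
\]

Let $y_1,\dots,y_M$ be the jackknife pseudo-values multiplied by $\sqrt m/C$. By the deletion formula, $\max|y_i|=O_p(1)$, both signs occur with probability tending to one, and
\[
\Big(M^{-1/2}\sum y_i,\ M^{-1}\sum y_i^2\Big)\xrightarrow{d}\big(\sqrt2(XY-\mu^2),\ 2(X^2+Y^2)\big).
\]
These facts suffice for the standard expansion of the empirical likelihood ratio as $(\sum y_i)^2/\sum y_i^2+o_p(1)$ \citep[Section~11.2]{owen}. Hence JEL converges to $Z_\infty^2$.

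Put $G_1=(X+Y)/\sqrt2\sim N(\sqrt3z,1)$ and $G_2=(X-Y)/\sqrt2$. Then
\[
Z_\infty=\frac{G_1^2-G_2^2-3z^2}{2\sqrt{G_1^2+G_2^2}}.
\]
If $|G_1|<z$, then $2z\sqrt{G_1^2+G_2^2}\le z^2+G_1^2+G_2^2<3z^2+G_2^2-G_1^2$, so $Z_\infty<-z$. The stated bound is $\Pp(|G_1|<z)$.
\end{proof}

This does not contradict \citet{fang}, whose theorems keep the law fixed. By Theorem~\ref{t:main}, the test based on $R$ has limiting size at most its nominal level in the same trial.

\section{Discussion}\label{s:disc}

The two-sample likelihood ratio test can be used for any of the four win measures without deciding whether a first-order approximation is adequate. It agrees asymptotically with the Wald test when the second-order share is negligible, and it is conservative otherwise.

The result has limitations. It controls the two-sided error, and does not assert that each direction receives half of it. It is asymptotic; we give no rate and report no simulations. Condition (C3) excludes Poisson regimes, in which a bounded number of clusters carries the variation. Finally, the bound is specific to one constraint. For the two constraints $x_1=y_1$ and $x_0+Kx_1y_1=0$, the squared distance from a standard normal vector tends to $X_1^2+Y_1^2+\max(X_0,0)^2$ as $K\to\infty$. This is stochastically larger than $\chi^2_2$, so joint tests of two win measures need a separate treatment.

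\begin{thebibliography}{99}\small
\bibitem[Andrews and Mikusheva(2016)]{am} Andrews, I. and Mikusheva, A. (2016). A geometric approach to nonlinear econometric models. \emph{Econometrica} 84, 1249--1264.
\bibitem[Bei and Navjeevan(2026)]{bei} Bei, X. and Navjeevan, M. (2026). Inference under first-order degeneracy. arXiv:2602.07377.
\bibitem[Billingsley(1999)]{bill} Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.
\bibitem[Boyd and Vandenberghe(2004)]{boyd} Boyd, S. and Vandenberghe, L. (2004). \emph{Convex Optimization}. Cambridge University Press.
\bibitem[Buyse(2010)]{buyse} Buyse, M. (2010). Generalized pairwise comparisons of prioritized outcomes in the two-sample problem. \emph{Statistics in Medicine} 29, 3245--3257.
\bibitem[Chen and Li(2026)]{chen} Chen, X. and Li, F. (2026). Optimal estimation of generalized causal effects in cluster-randomized trials with multiple outcomes. arXiv:2601.13428.
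\bibitem[Davezies et al.(2025)]{ddg} Davezies, L., D'Haultf{\oe}uille, X. and Guyonvarch, Y. (2025). Analytic inference with two-way clustering. arXiv:2506.20749.
\bibitem[Drton and Xiao(2016)]{drton} Drton, M. and Xiao, H. (2016). Wald tests of singular hypotheses. \emph{Bernoulli} 22, 38--59.
\bibitem[Fang et al.(2026)]{fang} Fang, X., Tong, G., Huang, Y., Wilson, F. P., Heagerty, P. J. and Li, F. (2026). Statistical inference with win statistics in cluster-randomized trials with hierarchical composite outcomes. arXiv:2604.18341.
\bibitem[Hounyo and Lin(2026)]{hounyolin} Hounyo, U. and Lin, J. (2026). Beyond Gaussian limits: panel inference with spatially and serially dependent common effects. arXiv:2605.00709.
\bibitem[Hounyo et al.(2026)]{hounyo} Hounyo, U., Lin, J., Song, X. and Wang, H. (2026). Uniform inference for two-way clustered data. arXiv:2611.16584.
\bibitem[Jing et al.(2009)]{jing} Jing, B.-Y., Yuan, J. and Zhou, W. (2009). Jackknife empirical likelihood. \emph{Journal of the American Statistical Association} 104, 1224--1232.
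\bibitem[Le Minh(2026)]{leminh} Le Minh, T. (2026). Uniform inference for U-statistics of exchangeable arrays under degeneracy. arXiv:2611.11388.
\bibitem[Lee et al.(2026)]{lee} Lee, K. M., Fang, X., Li, F. and Harhay, M. O. (2026). Who's winning? Clarifying estimands based on win statistics in cluster randomized trials. arXiv:2602.11403.
\bibitem[Menzel(2021)]{menzel} Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. \emph{Econometrica} 89, 2143--2188.
\bibitem[Owen(2001)]{owen} Owen, A. B. (2001). \emph{Empirical Likelihood}. Chapman \& Hall/CRC.
\bibitem[Pocock et al.(2012)]{pocock} Pocock, S. J., Ariti, C. A., Collier, T. J. and Wang, D. (2012). The win ratio: a new approach to the analysis of composite endpoints in clinical trials based on clinical priorities. \emph{European Heart Journal} 33, 176--182.
\bibitem[Zhang and Jeong(2021)]{zhang} Zhang, D. and Jeong, J.-H. (2021). Inference on win ratio for cluster-randomized semi-competing risk data. \emph{Japanese Journal of Statistics and Data Science} 4, 1263--1292.
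\end{thebibliography}

\appendix
\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}

\section{A dimension-free inequality for the Gaussian limit problem}\label{a:gauss}

We first treat the plane and then reduce every dimension to it. The non-strict planar inequality, and the idea of comparing circle by circle, are due to \citet{bei}. We give a short proof that also yields the strict form.

\begin{lemma}\label{l:plane}
Let $q(p)=\kappa_1p_1+\kappa_2p_2+\kappa p_1p_2$ on $\R^2$, and let $G$ be standard bivariate normal. For every $z>0$,
\[
\Pp\{\operatorname{dist}(G,q^{-1}(0))\ge z\}\le\Pp(\chi^2_1\ge z^2),
\]
with strict inequality if $\kappa\ne0$.
\end{lemma}

\begin{proof}
Since $q(0)=0$, only radii $r>z$ matter. Fix one, and put $\omega=\arcsin(z/r)$ and $r_0=r\cos\omega$. Let $E_\pm$ be the set of angles $\vartheta$ for which $\pm q>0$ on the open disc of radius $z$ about $r(\cos\vartheta,\sin\vartheta)$. We show that
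\begin{equation}\label{arc}
|E_+|+|E_-|\le2\pi-4\omega.
\end{equation}
Equality holds for $q(p)=p_1$, so integration over $r$ then proves the inequality. We use two elementary facts.
\begin{enumerate}
\item[(i)] The point with polar coordinates $(r_0,\vartheta')$ lies in the disc at angle $\vartheta$ exactly when the angular distance between $\vartheta$ and $\vartheta'$ is less than $\omega$.
\item[(ii)] The open $\eta$-neighborhood of a nonempty set $E$ of angles has measure at least $\min(2\pi,|E|+2\eta)$.
\end{enumerate}

\emph{Case 1: both sets are nonempty.} Discs of opposite signs are disjoint, so $E_+$ and $E_-$ are at angular distance at least $2\omega$. Each of the two arcs joining a point of $E_+$ to a point of $E_-$ therefore contains a subarc of length $2\omega$ that misses both sets. This gives \eqref{arc}.

In the remaining cases we may assume, changing the sign of $q$ if necessary, that $E_-$ is empty and $E_+$ is not.

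\emph{Case 2: $\omega\le\pi/4$.} On the circle of radius $r_0$, the quadratic part of $q$ is nonpositive on an antipodally symmetric set of angles of measure at least $\pi$. The linear part is nonpositive at one point, at least, of every antipodal pair. Thus $q\le0$ on a set of angles of measure at least $\pi/2$. By (i), the $\omega$-neighborhood of this set misses $E_+$. By (ii), it has measure at least $\pi/2+2\omega\ge4\omega$.

\emph{Case 3: $\omega>\pi/4$.} Put $\omega'=\pi/2-\omega<\pi/4$, so that $z=r\cos\omega'$. We claim that $E_+$ has angular diameter at most $4\omega'$. Otherwise, after a rotation, two positive discs have centers $r(\cos\varphi,\pm\sin\varphi)$ with $2\omega'<\varphi\le\pi/2$. In the new coordinates $q$ is still a harmonic polynomial of degree at most two that vanishes at $0$. Hence, for some $c_1,c_2$,
\[
\tilde q(p)=q(p_1,p_2)+q(p_1,-p_2)=c_1p_1+c_2(p_1^2-p_2^2),
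\]
and $\tilde q>0$ on the upper disc. The two points $\frac r2(\cos\varphi\pm1,\sin\varphi)$ are at distances $r\sin(\varphi/2)$ and $r\cos(\varphi/2)$ from its center. Both distances are less than $z$. At both points $p_1^2-p_2^2=rp_1\cos\varphi$, so $\tilde q=(c_1+c_2r\cos\varphi)p_1$. Their first coordinates have opposite signs, which contradicts $\tilde q>0$ and proves the claim.

It follows that $E_+$ misses the open $(\pi-4\omega')$-neighborhood of its antipodal image. By (ii), $2|E_+|+2(\pi-4\omega')\le2\pi$. Thus $|E_+|\le4\omega'=2\pi-4\omega$, and \eqref{arc} is proved.

Finally, let $\kappa\ne0$. For all large $r$, we have $\omega<\pi/8$, and $q$ has a zero on the circle of radius $r_0$ within angle $\pi/8$ of each of the four half-axes. By (i), four disjoint arcs of length $2\omega$ miss $E_+\cup E_-$. So \eqref{arc} is strict for these $r$.
\end{proof}

\begin{theorem}\label{t:gauss}
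Let $X,Y$ be independent sequences of independent standard normal variables. Let $a,b\in\ell^2$, and let $B$ be a Hilbert--Schmidt operator on $\ell^2$. Define
\[
Q^\circ(s,t)=a^\top(X+s)+b^\top(Y+t)+(X+s)^\top B(Y+t),
\]
where the random series converge in mean square. Let $D^\circ$ be the infimum of $\|(s,t)\|$ over the zeros of $Q^\circ$. For every $z>0$,
\[
\Pp(D^\circ\ge z)\le\Pp(\chi^2_1\ge z^2),
\]
with strict inequality if $B\ne0$.
\end{theorem}

\begin{proof}
Write $b=\beta e$ with $\beta\ge0$ and $\|e\|=1$. If $b=0$ and $B\ne0$, choose $e$ so that $Be\ne0$. Put
\[
\xi=e^\top Y,\qquad Y_\perp=Y-\xi e,\qquad L=a+BY_\perp,\qquad c=Be.
\]
Then $L\in\ell^2$ almost surely, and $X$, $\xi$ and $Y_\perp$ are independent. Condition on $Y_\perp$. Let $e'=L/\|L\|$, or a fixed unit vector if $L=0$, and put
\[
\zeta=e'^\top X,\qquad\kappa=c^\top e',\qquad\beta'=\beta+(c-\kappa e')^\top X.
\]
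Given $(Y_\perp,\beta')$, the pair $(\zeta,\xi)$ is standard bivariate normal, because $c-\kappa e'$ is orthogonal to $e'$. For real $x,y$,
\[
Q^\circ(xe',ye)=q(\zeta+x,\xi+y),\qquad q(p)=\|L\|p_1+\beta'p_2+\kappa p_1p_2.
\]
Hence $D^\circ\le D_0=\operatorname{dist}\{(\zeta,\xi),q^{-1}(0)\}$. Lemma~\ref{l:plane}, applied conditionally, proves the inequality.

Now let $B\ne0$. If $\Pp(\kappa\ne0)>0$, the same lemma gives strictness. Suppose that $\kappa=0$ almost surely. Either $c\ne0$ or $\beta>0$, so $\beta'=\beta+c^\top X$ is nonzero almost surely. With $S=Q^\circ(0,0)=L^\top X+\beta'\xi$,
\[
D_0=|S|/(\|L\|^2+\beta'^2)^{1/2}.
\]
It suffices to show that $\Pp(D^\circ<z\le D_0)>0$.

If $c\ne0$, varying $s$ alone gives $D^\circ\le|S|/\|L+\xi c\|$. Fix $(X,Y_\perp)$ in the event $0<|\beta'|<z\|c\|$, which has positive probability. As $\xi\to\infty$, the bound on $D^\circ$ tends to $|\beta'|/\|c\|<z$, while $D_0\to\infty$. Since $\xi$ is independent of $(X,Y_\perp)$ and unbounded, the claim follows.

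If $c=0$, then $\beta'=\beta>0$ and $B^\top X$ is orthogonal to $b$. Varying $t$ alone gives $D^\circ\le|S|/(\beta^2+\|B^\top X\|^2)^{1/2}$. The event $\|B^\top X\|>\|L\|$ has positive probability, because $X$ and $L$ are independent and $B\ne0$. Given $(X,Y_\perp)$, the variable $S$ has a positive density on $\R$. The claim follows again.
\end{proof}

\section{Limit theory for the cluster-level likelihood ratio}\label{a:limit}

Fix $x>0$. Let $\mathcal E_x$ be the set of centered $w$ with $\sum_j\rho(w_j)\le x$. Below, $C_x$ denotes constants that depend only on $x$ and $\rho$.

\begin{lemma}\label{l:ball}
The set $\mathcal E_x$ is compact and convex, and $\|w\|\le C_x$ on it. Let $F_M$ be $M\times p$ matrices with centered columns, with $p$ fixed. Suppose that their largest absolute entry tends to $0$ and that $F_M^\top F_M\to\Gamma$. Then, in Hausdorff distance,
\[
F_M^\top\mathcal E_x\to\{\Gamma^{1/2}y:\|y\|^2\le x\}.
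\]
\end{lemma}

\begin{proof}
Given $\eta>0$, choose $y_0>0$ such that $\rho(y)\ge y^2/(1+\eta)$ for $|y|\le y_0$. By convexity, $\rho(y)\ge y_0|y|/(1+\eta)$ for $|y|>y_0$. So the coordinates of $w\in\mathcal E_x$ are bounded, and on their range $\rho(y)$ is at least a positive multiple of $y^2$. With lower semicontinuity, this proves the first assertion. The same two bounds give
\begin{equation}\label{conj}
2\nu y\le\rho(y)+(1+\eta)\nu^2\qquad\text{for all $y$ and all sufficiently small }|\nu|.
\end{equation}

Fix $\iota\in\R^p$, and put $v=F_M\iota$ and $\varsigma^2=\iota^\top\Gamma\iota$. We claim that $\sup_{\mathcal E_x}v^\top w\to\varsigma\sqrt x$. If $\varsigma=0$, this follows from $\|w\|\le C_x$. Otherwise, sum \eqref{conj} with $y=w_j$ and $\nu=v_j\sqrt x/\varsigma$. This bounds the upper limit by $\varsigma\sqrt x(1+\eta/2)$, and $\eta$ is arbitrary. For $x'<x$, the vector $v\sqrt{x'}/\varsigma$ eventually lies in $\mathcal E_x$, which gives the lower bound. The support functions therefore converge pointwise. They are uniformly Lipschitz, so they converge uniformly on the unit sphere. For compact convex sets this is Hausdorff convergence.
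\end{proof}

By passing to almost surely convergent subsequences, the lemma also holds with convergence in probability.

For any square-integrable $f,g,d$ centered as in \eqref{hoeff}, define
\[
T(w)=\sum_i\frac{(1+s_i)f(U_i)}{\sqrt m}+\sum_k\frac{(1+t_k)g(V_k)}{\sqrt n}
+\sum_{i,k}\frac{(1+s_i)(1+t_k)d(U_i,V_k)}{\sqrt{mn}}.
\]
Then $T(w)=S+\hat a^\top s+\hat b^\top t+s^\top\hat Bt$, where $S=T(0)$,
\[
\hat B_{ik}=\frac{d(U_i,V_k)}{\sqrt{mn}},\qquad
\hat a_i=\frac{f(U_i)}{\sqrt m}+\sum_k\hat B_{ik},\qquad
\hat b_k=\frac{g(V_k)}{\sqrt n}+\sum_i\hat B_{ik}.
\]
By orthogonality, each of $\E S^2$, $\E\|\hat a\|^2$, $\E\|\hat b\|^2$ and $\E\sum_{i,k}\hat B_{ik}^2$ is at most $\|f\|^2+\|g\|^2+\|d\|^2$. Hence
\begin{equation}\label{stab}
\E\sup_{\mathcal E_x}T^2\le C_x(\|f\|^2+\|g\|^2+\|d\|^2).
\end{equation}
For the components in \eqref{hoeff} and centered $w$, we have $\bar h(w)/\sigma=\theta/\sigma+T(w)$. Since $\mathcal E_x$ is compact and convex, the intermediate value theorem gives
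\begin{equation}\label{event}
R\le x\iff\Lambda_M:=\min\Big\{\max_{\mathcal E_x}(\theta/\sigma+T),\ \max_{\mathcal E_x}(-\theta/\sigma-T)\Big\}\ge0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:limit}]
\emph{Step 1: truncation.} Use (C3) with a sequence of thresholds $\epsilon$ tending to zero slowly. Truncate $f,g,d$ and center them again, in each argument for $d$. Centering is an orthogonal projection, so the functions change by $o(1)$ in $L^2$. As $T$ is linear in $(f,g,d)$, \eqref{stab} shows that $\Lambda_M$ changes by $o_p(1)$. We may therefore assume that, for some $\epsilon_M\to0$,
\[
|f|\le\epsilon_M\sqrt m,\qquad|g|\le\epsilon_M\sqrt n,\qquad|d|\le\epsilon_M\sqrt{m\wedge n}.
\]
Now $\|f\|^2+\|g\|^2+\|d\|^2\to1$ and $\|d\|^2-\delta_M\to0$.

\emph{Step 2: spectral splitting.} Write the singular value decomposition $d=\sum_{j\ge1}\lambda_{jM}\phi_j\otimes\psi_j$, with $\lambda_{jM}$ nonincreasing in $j$. When $\lambda_{jM}>0$, the functions $\phi_j,\psi_j$ have mean zero. The identity $\lambda_{jM}\phi_j(u)=\E\{d(u,V)\psi_j(V)\}$ and its counterpart give
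\begin{equation}\label{eig}
|\phi_j|,\ |\psi_j|\le\epsilon_M\sqrt{m\wedge n}/\lambda_{jM}.
\end{equation}
Pass to a subsequence, not depending on $x$, along which $\|f\|$, $\|g\|$ and $\|d\|$ converge and $\lambda_{jM}\to\lambda_j$ for every $j$. Let $J^*\le\infty$ be the number of positive $\lambda_j$, $j\ge1$. We may also assume that, for $j\le J^*$,
\[
a_{jM}=\langle f,\phi_j\rangle\to a_j,\qquad b_{jM}=\langle g,\psi_j\rangle\to b_j.
\]
Set $a_j=b_j=0$ for $j>J^*$. Define $a_0\ge0$ by $a_0^2=\lim\|f\|^2-\sum_{j\ge1}a_j^2$, and define $b_0$ and $\lambda_0$ in the same way from $g$ and $d$.

If $J^*<\infty$, put $J_M=J^*$. Otherwise let $J_M\to\infty$ so slowly that $\lambda_{jM}\ge\lambda_j/2$ for $j\le J_M$, that $\epsilon_MJ_M/\lambda_{J_M}\to0$, and that
\[
\sum_{j\le J_M}(|a_{jM}-a_j|+|b_{jM}-b_j|+|\lambda_{jM}-\lambda_j|)\to0.
\]
Define the remainders
\[
f'=f-\sum_{j\le J_M}a_{jM}\phi_j,\qquad g'=g-\sum_{j\le J_M}b_{jM}\psi_j,\qquad
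d'=\sum_{j>J_M}\lambda_{jM}\phi_j\otimes\psi_j.
\]
Their norms tend to $a_0,b_0,\lambda_0$. Also $\|d'\|_\op=\lambda_{J_M+1,M}\to0$, so $\Sigma_M:=\sum_{j>J_M}\lambda_{jM}^4\to0$. We have the following fourth-moment bounds:
\begin{equation}\label{four}
\begin{gathered}
\E f'^4=o(m),\qquad\E g'^4=o(n),\qquad\E d'^4=o(mn),\\
\E\|d'(U,\cdot)\|^4=o(m),\qquad\E\|d'(\cdot,V)\|^4=o(n).
\end{gathered}
\end{equation}
Indeed, \eqref{eig} gives $\sup|f'|=o(\sqrt m)$ and $\sup|g'|=o(\sqrt n)$. It also gives $\lambda_{jM}\|\phi_j\|_4\|\psi_j\|_4\le\epsilon_M(mn)^{1/4}$, whence
\[
\|d'\|_4\le\|d\|_4+J_M\epsilon_M(mn)^{1/4}=o\{(mn)^{1/4}\}.
\]
The last two bounds follow because $d'(u,\cdot)$ is an orthogonal projection of $d(u,\cdot)$, so that $\|d'(u,\cdot)\|\le\epsilon_M\sqrt{m\wedge n}$, and symmetrically.

Fix a finite $J\le J^*$. Let $T^J$ be built from
\[
f'+\sum_{j\le J}a_j\phi_j,\qquad g'+\sum_{j\le J}b_j\psi_j,\qquad d'+\sum_{j\le J}\lambda_j\phi_j\otimes\psi_j.
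\]
By \eqref{stab},
\begin{equation}\label{approx}
\limsup_M\E\sup_{\mathcal E_x}|T-T^J|^2\le C_x\sum_{j>J}(a_j^2+b_j^2+\lambda_j^2).
\end{equation}
Let $S',\hat a',\hat b',\hat B'$ be the coefficients built from $(f',g',d')$. Put $\hat\phi_j=m^{-1/2}(\phi_j(U_i))_i$ and $\hat X_j=\mathbf1^\top\hat\phi_j$, and define $\hat\psi_j$ and $\hat Y_j$ likewise. Then
\begin{align}
T^J(w)={}&S'+\hat a'^\top s+\hat b'^\top t+s^\top\hat B't\notag\\
&+\sum_{j\le J}\{a_j(\hat X_j+\hat\phi_j^\top s)+b_j(\hat Y_j+\hat\psi_j^\top t)
+\lambda_j(\hat X_j+\hat\phi_j^\top s)(\hat Y_j+\hat\psi_j^\top t)\}.\label{TJ}
\end{align}

\emph{Step 3: convergence of the coefficients.} Expand the trace of $(\hat B'\hat B'^\top)^2$ according to whether the two row indices coincide and whether the two column indices coincide. By \eqref{four},
\[
\E\|\hat B'\|_\op^4\le\Sigma_M+\frac{\E\|d'(U,\cdot)\|^4}m+\frac{\E\|d'(\cdot,V)\|^4}n+\frac{\E d'^4}{mn}\to0.
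\]
So $s^\top\hat B't=o_p(1)$ uniformly on $\mathcal E_x$.

Next, $\hat a'_i=m^{-1/2}L(U_i)$, where $L=f'+L_1$ and $L_1=n^{-1/2}\sum_kd'(\cdot,V_k)$. The function $L$ depends only on the control clusters. It has mean zero and is orthogonal to $\phi_1,\dots,\phi_J$. Moreover,
\begin{gather*}
\E\langle f',L_1\rangle^2\le\|f'\|^2\|d'\|_\op^2\to0,\qquad\E\|L_1\|^2=\|d'\|^2\to\lambda_0^2,\\
\operatorname{Var}(\|L_1\|^2)\le n^{-1}\E\|d'(\cdot,V)\|^4+2\Sigma_M\to0,\\
\E L_1(U_1)^4\le3\E\|d'(U,\cdot)\|^4+n^{-1}\E d'^4=o(m).
\end{gather*}
Thus $\|L\|^2\to a_*^2$ in probability, and the conditional fourth moment of $L(U_1)$ given the controls is $o_p(m)$. By \eqref{eig}, $\E\phi_j^4=o(m)$ for $j\le J$.

Condition on the controls. By Chebyshev's inequality, the Gram matrix of $\hat a',\hat\phi_1,\dots,\hat\phi_J$ tends in probability to $\Gamma_1=\operatorname{diag}(a_*^2,1,\dots,1)$. The sum of the fourth powers of their entries is $o_p(1)$, and hence so is their largest absolute entry. By Lyapunov's theorem, the conditional law of $(\mathbf1^\top\hat a',\hat X_1,\dots,\hat X_J)$ tends in probability to $N(0,\Gamma_1)$. The symmetric statements hold for $\hat b',\hat\psi_1,\dots,\hat\psi_J$, with $b_*$ in place of $a_*$.

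The vector $(n^{-1/2}\sum_kg'(V_k),\hat Y_1,\dots,\hat Y_J)$ is a function of the controls. By Lyapunov's theorem it tends to $N\{0,\operatorname{diag}(b_0^2,1,\dots,1)\}$. Since $S'=\mathbf1^\top\hat a'+n^{-1/2}\sum_kg'(V_k)$, we obtain
\[
\big(S',(\hat X_j,\hat Y_j)_{j\le J}\big)\xrightarrow{d}\big(a_*X_0+b_0Y_0,(X_j,Y_j)_{1\le j\le J}\big).
\]

\emph{Step 4: passage to the limit.} Apart from the negligible term $s^\top\hat B't$, \eqref{TJ} depends on $w$ through the $2J+2$ linear forms $\hat a'^\top s$, $\hat\phi_j^\top s$, $\hat b'^\top t$ and $\hat\psi_j^\top t$. Centering their coefficient vectors within arms does not change these forms on $\mathcal E_x$. It changes the vectors by $o_p(1)$ in norm, because their coordinate sums are $O_p(1)$. By Lemma~\ref{l:ball}, the joint range of the forms tends in probability to
\[
\Big\{(a_*s_0,s_1,\dots,s_J,b_*t_0,t_1,\dots,t_J):\ \sum_{j=0}^J(s_j^2+t_j^2)\le x\Big\}.
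\]

Let $\Lambda$ be the smaller of $\sup Q$ and $\sup(-Q)$ over the ball $\|s\|^2+\|t\|^2\le x$ in $\ell^2\times\ell^2$. Define $\Lambda^J$ in the same way with the series \eqref{limit} stopped at $J$, and define $\Lambda_M^J$ by \eqref{event} with $T^J$ in place of $T$. The continuous mapping theorem gives $\Lambda^J_M\xrightarrow{d}\Lambda^J$. The calculation behind \eqref{stab} bounds $\E(\Lambda-\Lambda^J)^2$ by the right side of \eqref{approx}, which vanishes as $J\uparrow J^*$. Together with \eqref{approx}, the approximation theorem for weak convergence \citep[Theorem~3.2]{bill} gives $\Lambda_M\xrightarrow{d}\Lambda$.

It remains to pass from $\Lambda$ to $D$. The function $Q$ is nonconstant, and is affine in each of $s$ and $t$. It therefore has zeros and takes both signs in every neighborhood of a zero. Indeed, either its gradient at the zero is nonzero, or it reduces there to a nonzero bilinear form. Hence $D^2<x$ implies $\Lambda>0$. Since $\lambda_j\to0$, $Q$ is weakly continuous on balls and the suprema are attained. Hence $\Lambda\ge0$ implies $D^2\le x$. By \eqref{event} and the portmanteau theorem,
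\begin{equation}\label{sand}
\Pp(D^2<x)\le\liminf\Pp(R\le x)\le\limsup\Pp(R\le x)\le\Pp(D^2\le x).
\end{equation}
As $x>0$ was arbitrary, $R\xrightarrow{d}D^2$.
\end{proof}

\section{Proofs for the level and power of the test}\label{a:main}

\begin{proof}[Proof of Theorem~\ref{t:main}]
(a) Let $\Delta=0$ in \eqref{limit}. Apply Theorem~\ref{t:gauss} with
\[
a=(a_*,a_1,a_2,\dots),\qquad b=(b_0,b_1,b_2,\dots),\qquad B=\operatorname{diag}(0,\lambda_1,\lambda_2,\dots).
\]
The function $Q^\circ$ differs from $Q$ only in having $b_0t_0$ in place of $b_*t_0$. Since $b_*\ge b_0\ge0$, shrinking $t_0$ turns a zero of $Q^\circ$ into a zero of $Q$. Thus $D\le D^\circ$. Along any subsequence supplied by Theorem~\ref{t:limit}, \eqref{sand} gives
\begin{equation}\label{final}
\limsup\Pp(R>x)\le\Pp(D^2\ge x)\le\Pp(\chi^2_1>x).
\end{equation}
Every subsequence contains such a subsequence, so the outer inequality holds for the full sequence. Both tail functions are monotone and the second is continuous. A finite grid of values of $x$ therefore makes the bound uniform.

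(b) If $\lambda_j>0$ for some $j\ge1$, the last inequality in \eqref{final} is strict by Theorem~\ref{t:gauss}. Otherwise $Q$ is affine, $Q(0,0)$ is standard normal, and the squared norm of the gradient is $1+\lambda_0^2$. In that case $D^2$ is distributed as $\chi^2_1/(1+\lambda_0^2)$. So, along each subsequence of Theorem~\ref{t:limit}, the level is exact if $\lim\delta_M=0$, and the upper limit is strictly smaller if $\lim\delta_M>0$. Both assertions follow by choosing subsequences.

(c) Here every subsequential limit has $J^*=0$, $\lambda_0=0$ and $a_0^2+b_0^2=1$. The vector $\gamma/\sigma$ is $(\hat a,\hat b)$ centered within arms, and the truncation in Step~1 changes it by $o_p(1)$ in norm. Step~3 therefore gives $\|\gamma\|/\sigma\to1$ in probability and $\bar h/\sigma\xrightarrow{d}N(\Delta,1)$. Step~4 shows that the range of $\bar h(w)/\sigma-\bar h/\sigma$ on $\mathcal E_x$ tends in probability to $[-\sqrt x,\sqrt x]$. Hence $\Lambda_M=\sqrt x-|Z|+o_p(1)$ for each $x$. Applying \eqref{event} on a finite grid and using the tightness of $Z$ gives $R=Z^2+o_p(1)$.

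(d) If $R\le x$, then $\sup_{\mathcal E_x}|T|\ge|\theta|/\sigma$. Apply Markov's inequality and \eqref{stab}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:fixed}]
At the true value, the kernel $h$ has mean zero and is bounded in absolute value by a multiple of $NN'$. So $\E h^2<\infty$. If $h=0$ almost surely, then $R=0$ and the coverage is one. Otherwise, each nonzero function among $f,g,d$ is bounded in absolute value by the corresponding fixed Hoeffding component divided by its $L^2$ norm. Dominated convergence gives (C3). If a first-order projection is nonzero, then $\delta_M=O\{(m\wedge n)^{-1}\}$, and otherwise $\delta_M=1$. The coverage statements follow from Theorem~\ref{t:main}(a) and (b).

For the last statement, let $h_\tau$ be the first kernel in \eqref{kernels} with $\tau_0=\tau$, and write $\gamma(h)$ for the vector $\gamma$ computed from a kernel $h$. With $\bar N,\bar N'$ the mean cluster sizes, $\widehat W_D-W_D=\bar h_{W_D}/(\bar N\bar N')$. Up to the factors $m/(m-1)$ and $n/(n-1)$ on its two summands, $\widehat v$ equals $\|\gamma(h_{\widehat W_D})\|^2/(\bar N\bar N')^2$. By linearity,
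\[
\|\gamma(h_{\widehat W_D})-\gamma(h_{W_D})\|=|\widehat W_D-W_D|\,\|\gamma(NN')\|
=O_p(\sigma)\,O_p\{(m\wedge n)^{-1/2}\}=o_p(\sigma).
\]
The studentized estimator is therefore $Z+o_p(1)$, and Theorem~\ref{t:main}(c) applies.
\end{proof}

\end{document}
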